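# A Short Convergence Proof for Bi-fidelity Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Doostan and Becker (2025) select step sizes by Armijo backtracking on a one-dimensional surrogate built from high-fidelity (HF) and low-fidelity (LF) function values. Their main theorem bounds the smallest squared gradient norm after $K$ iterations by $\mathcal O(L/K)$. We give a short proof, with the same constant and the same range of parameters, that tests a single trial step against a single error tolerance. One hypothesis needs correcting. The original proof treats the gradient as a unit vector, and we show by example that the printed statement can fail when the gradient is large. We therefore state the theorem under the hypothesis that the original proof actually uses. Our argument also applies unchanged to random subspace directions.

## 1 Introduction

Consider the problem of minimizing an expensive $L$-smooth function $f=f^{\rm HF}:\mathbb R^D\to\mathbb R$ by the iteration

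$$x_{k+1}=x_k-\alpha_kv_k .$$

When a cheap model $f^{\rm LF}$ is available, Cheng et al. (2025) correct it along the search line by interpolating a few HF values, and then find $\alpha_k$ by backtracking on the corrected model. Their Theorem 2.4 says that, for $v_k=\nabla f(x_k)$, some iterate satisfies $\|\nabla f(x_k)\|^2\le\epsilon$ within $\mathcal O(L/\epsilon)$ iterations.

The difficulty is that an inexact model can reject very short steps as well as long ones, so the search might never stop. We deal with this by naming one trial step that must be accepted. Put

$$a:=\frac{c}{(1+c)L},\tag{1.1}$$

where $c$ is the backtracking factor, and let $t$ be the last trial step that is at least $a$. This choice gives $L<1/(t+a)$. Substituting that bound into the descent lemma leaves enough room for the interpolation error.

We do not prove the theorem in its literal printed form, because that form is false (Section 2.4). The constant in its sampling condition must be a Lipschitz constant with respect to the step size, and this differs from a Lipschitz constant with respect to $x$ by the factor $\|v_k\|$. This is our only change to the statement.

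### 1.1 Related Work

**Bi-fidelity line search.** The algorithm and the convergence bound are due to Cheng et al. (2025), whose proof is the only earlier one that we know. They first bound the surrogate error by a minimum of three tolerances. They then use a quadratic inequality to obtain an interval of acceptable steps, and distinguish whether or not backtracking stops at its first trial. We keep their elementary interpolation estimate, which we prove again, and their final passage from surrogate decrease to true decrease. The comparison of tolerances, the quadratic inequality on an interval and the case distinction are replaced by the single line (2.5).

**Line search with inexact function values.** The outline shared by both proofs, a lower bound on the step followed by a telescoping sum, is classical (Armijo, 1966). Berahas et al. (2019, 2021) accommodate bounded errors by relaxing the Armijo test; see Berahas et al. (2026) for a review. The test studied here is not relaxed. Closer to our setting, Xie et al. (2020) keep the Armijo–Wolfe conditions unchanged and absorb the errors by perturbing the line search parameters in the analysis.

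**Random subspace methods.** Stochastic subspace descent (SSD), and the expectation identity used in Section 3, come from Kozak et al. (2021). Cheng et al. (2025) analyze SSD with an HF line search and leave the analysis with a bi-fidelity line search for later work.

### 1.2 Contributions

1. We prove the convergence bound directly, using no outside result except the descent lemma.
2. We correct the sampling condition and determine for which parameters the printed condition suffices.
3. We extend the bound to SSD with exact directional derivatives.

Section 2 contains the algorithm, the theorem, its proof and the counterexample. Section 3 treats random subspaces, and Section 4 concludes. Appendix A completes the discussion of the printed hypothesis and is not used in the proof.

## 2 Backtracking on the Bi-fidelity Surrogate

Throughout, $\|\cdot\|$ is the Euclidean norm and $a$ is given by (1.1).

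### 2.1 Algorithm

Fix $\rho\in\mathbb R$, $c\in(0,1)$, $\beta\in(0,1/2]$ and $\alpha_{\max}\ge a$. The numbers $c^m\alpha_{\max}$, $m=0,1,2,\dots$, are the *trial steps*. Given $x_k$ and a direction $v_k$, write

$$\varphi_k(\alpha)=f(x_k-\alpha v_k),\qquad \psi_k(\alpha)=\varphi_k(\alpha)-\rho f^{\rm LF}(x_k-\alpha v_k).$$

If $v_k=0$, set $x_{k+1}=x_k$. Otherwise, iteration $k$ proceeds as follows.

1. Choose an integer $n_k\ge1$. Let $\tilde\psi_k$ be the piecewise linear interpolant of $\psi_k$ at the nodes $j\alpha_{\max}/n_k$, $j=0,\dots,n_k$, and form the surrogate
$$\tilde\varphi_k(\alpha)=\rho f^{\rm LF}(x_k-\alpha v_k)+\tilde\psi_k(\alpha).$$
2. Let $\alpha_k$ be the largest trial step $\alpha$ that passes the test
$$\tilde\varphi_k(\alpha)\le f(x_k)-\beta\alpha\|v_k\|^2.\tag{2.1}$$
3. Set $x_{k+1}=x_k-\alpha_kv_k$.

### 2.2 Convergence Results

**Assumption 2.1.** The function $f$ has minimum value $f^*$, and its gradient is $L$-Lipschitz with $L>0$.

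Integrating the gradient along a segment gives the descent lemma (Nesterov, 2004, Lemma 1.2.3):

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y\in\mathbb R^D.$$

**Assumption 2.2.** Whenever $v_k\ne0$, the function $\psi_k$ is $W_k$-Lipschitz on $[0,\alpha_{\max}]$, and

$$n_k\ge\frac{W_kL(1+c)\alpha_{\max}}{c\beta\|v_k\|^2}.\tag{2.2}$$

**Theorem 2.3** (Cheng et al., 2025, Theorem 2.4, with the sampling condition corrected). *Let $v_k=\nabla f(x_k)$, and let Assumptions 2.1 and 2.2 hold. Then every line search terminates, and for every $K\ge0$,*

$$\min_{0\le k\le K}\|\nabla f(x_k)\|^2\le\frac{2L(1+c)\,(f(x_0)-f^*)}{(K+1)\,c\beta}.\tag{2.3}$$

*In particular, the left side is at most $\epsilon$ after $\mathcal O(L/\epsilon)$ iterations.*

**Remark 2.4.** Cheng et al. assume that $f-\rho f^{\rm LF}$ is $W$-Lipschitz on $\mathbb R^D$, and they impose (2.2) with $W$ in place of $W_k$. We call this the *printed hypothesis*. Their Appendix A takes $\psi_k$ to be $W$-Lipschitz on the ground that $v_k$ is a unit vector. Their proof thus uses Assumption 2.2 with $W_k=W$, and Theorem 2.3 contains everything that it establishes.

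The printed hypothesis implies Assumption 2.2 when $\|v_k\|\le1$. For a gradient of arbitrary length one can take $W_k=W\|v_k\|$, and (2.2) becomes

$$n_k\ge\frac{WL(1+c)\alpha_{\max}}{c\beta\|v_k\|}.$$

### 2.3 Proof of Theorem 2.3

*Proof.* Fix $k$ with $v_k\ne0$, and put $g=\|v_k\|^2$ and $h=\alpha_{\max}/n_k$. Condition (2.2) reads $W_kh\le\beta ag$.

Any $\alpha\in[0,\alpha_{\max}]$ lies at distances $\lambda h$ and $(1-\lambda)h$ from two consecutive nodes, where $\lambda\in[0,1]$. The values of $\psi_k$ at these nodes enter $\tilde\psi_k(\alpha)$ with weights $1-\lambda$ and $\lambda$. Hence

$$|\tilde\varphi_k(\alpha)-\varphi_k(\alpha)|=|\tilde\psi_k(\alpha)-\psi_k(\alpha)|\le2\lambda(1-\lambda)W_kh\le\tfrac12\beta ag.\tag{2.4}$$

Since $\alpha_{\max}\ge a>0$, there is a smallest trial step $t\ge a$. Then $ct<a$, so $t+a<a/c+a=1/L$, and therefore

$$t-Lt^2\ \ge\ t-\frac{t^2}{t+a}\ =\ \frac{ta}{t+a}\ \ge\ \frac a2\ \ge\ \beta a.\tag{2.5}$$

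The descent lemma, (2.4) and (2.5) give

$$\tilde\varphi_k(t)-f(x_k)\le-tg+\tfrac12(Lt^2+\beta a)g\le-\tfrac12tg\le-\beta tg.\tag{2.6}$$

Thus $t$ passes the test, and the search terminates with $\alpha_k\ge t\ge a$. By (2.4) and (2.1),

$$f(x_{k+1})\le\tilde\varphi_k(\alpha_k)+\tfrac12\beta ag\le f(x_k)-\tfrac12\beta a\|v_k\|^2 .$$

The resulting bound on $f(x_{k+1})$ is trivial when $v_k=0$. Summing over $k$ yields

$$\sum_{k=0}^K\|v_k\|^2\le\frac{2(f(x_0)-f^*)}{\beta a},\tag{2.7}$$

and (2.3) follows on dividing by $K+1$. ∎

**Remark 2.5.** The correction lowers the HF cost for small $\epsilon$. Take $W_k=W\|v_k\|$ and the smallest admissible $n_k$, and stop once $\|v_k\|^2\le\epsilon$. Each line search then has $n_k\le1+W\alpha_{\max}/(\beta a\sqrt\epsilon)$. Charge $\mathcal O(D)$ evaluations per gradient, and regard $c$, $\beta$, $\alpha_{\max}$ and $f(x_0)-f^*$ as fixed. The total number of HF evaluations is

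$$\mathcal O\!\left(\frac{WL^2}{\epsilon^{3/2}}+\frac{DL}{\epsilon}\right),$$

whereas the first term in Remark 2.5 of Cheng et al. (2025) is $WL^2/\epsilon^2$.

### 2.4 Example of Failure under the Printed Hypothesis

Let $D=1$ and

$$f(x)=\tfrac12x^2,\qquad f^{\rm LF}(x)=\tfrac12x^2+200|x|,\qquad\rho=1,$$

so that $L=1$ and $W=200$. Take $c=\beta=1/2$, $\alpha_{\max}=4$ and $x_0=100$. When $|x_k|=100$, the printed hypothesis asks only for $n_k\ge0.48$, so we may take $n_k=1$.

At $x_0$, the test (2.1) is $\tilde\varphi_0(\alpha)\le5000(1-\alpha)$. The trial step $4$ fails, since $\tilde\varphi_0(4)=f(-300)>0$. The trial step $2$ passes, since

$$\tilde\varphi_0(2)=f^{\rm LF}(-100)+\tfrac12\big(\psi_0(0)+\psi_0(4)\big)=25000-40000<-5000.$$

Hence $x_1=-100$, and by symmetry $x_k=(-1)^k100$ for all $k$. The left side of (2.3) is always $10000$, while the right side is $60000/(K+1)$. The bound fails for every $K\ge6$.

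The corner of $f^{\rm LF}$ plays no role, because smoothing it on $[-1,1]$ changes none of the values used.

## 3 Extension to Stochastic Subspace Descent

The proof of (2.7) uses the choice of direction only in (2.6), and only through the identity

$$\langle\nabla f(x_k),v_k\rangle=\|v_k\|^2.\tag{3.1}$$

Every orthogonal projection of the gradient satisfies this identity.

Let $1\le\ell\le D$, and let $P_0,P_1,\dots\in\mathbb R^{D\times\ell}$ be independent random matrices with $\mathbb E[P_kP_k^\top]=I_D$ and $P_k^\top P_k=(D/\ell)I_\ell$. Fix $x_0$, and let each $n_k$ be a measurable function of $P_0,\dots,P_k$.

**Theorem 3.1.** *Run the algorithm of Section 2.1 with $v_k=(\ell/D)P_kP_k^\top\nabla f(x_k)$. If Assumptions 2.1 and 2.2 hold, then*

$$\min_{0\le k\le K}\mathbb E\|\nabla f(x_k)\|^2\le\frac D\ell\cdot\frac{2L(1+c)\,(f(x_0)-f^*)}{(K+1)\,c\beta}.$$

*Proof.* The matrix $(\ell/D)P_kP_k^\top$ is symmetric and idempotent. So (3.1) holds, and (2.7) holds for every realization. Since $P_k$ is independent of $x_k$, (3.1) also gives $\mathbb E\|v_k\|^2=(\ell/D)\,\mathbb E\|\nabla f(x_k)\|^2$. Now take expectations in (2.7). ∎

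**Remark 3.2.** The usual SSD direction $P_kP_k^\top\nabla f(x_k)$ produces the same iterates if $\beta$ and $\alpha_{\max}$ are both multiplied by $\ell/D$. Our $\beta=1/2$ therefore corresponds to the Armijo parameter $\ell/(2D)$ used by Cheng et al. (2025).

## 4 Conclusion

The convergence of bi-fidelity backtracking follows from one interpolation estimate and the acceptance of one explicit trial step, for full gradients and projected gradients alike. The sampling condition must account for the length of the search direction. Our results do not cover the practical implementation of Cheng et al. (2025), which uses finite differences, normalizes the direction and fixes $n_k=1$.

## References

L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 16, 1966.

A. S. Berahas, R. H. Byrd and J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. *SIAM Journal on Optimization*, 29, 2019. arXiv:1803.10173.

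A. S. Berahas, L. Cao and K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM Journal on Optimization*, 31, 2021. arXiv:1910.04055.

A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

N. Cheng, A. Doostan and S. Becker. Stochastic subspace descent accelerated via bi-fidelity line search. *Transactions on Machine Learning Research*, 2025. arXiv:2505.00162.

D. Kozak, S. Becker, A. Doostan and L. Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. *Computational Optimization and Applications*, 79, 2021.

Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Y. Xie, R. H. Byrd and J. Nocedal. Analysis of the BFGS method with errors. *SIAM Journal on Optimization*, 30, 2020. arXiv:1901.09063.

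## Appendix A. When the Printed Hypothesis Suffices

**Theorem A.1.** *Fix $L>0$ and parameters $c,\beta,\alpha_{\max}$ as in Section 2.1, and put $A=2(1-\beta)/L$. The conclusion of Theorem 2.3 holds for all problems satisfying Assumption 2.1 and the printed hypothesis if and only if $\alpha_{\max}\le A$.*

*Proof.* Suppose that $\alpha_{\max}\le A$. The surrogate is exact at the node $\alpha_{\max}$, so the descent lemma gives

$$\tilde\varphi_k(\alpha_{\max})=\varphi_k(\alpha_{\max})\le f(x_k)-\beta\alpha_{\max}\|v_k\|^2 .$$

The first trial step therefore passes and lowers $f$ by at least $\beta a\|v_k\|^2$. Summing over $k$ gives (2.7).

Now suppose that $\alpha_{\max}>A$. In one dimension, take $f(x)=Lx^2/2$ and $\rho=1$, and choose $x_0$ so that $v_0=Lx_0\ge\alpha_{\max}/(\beta a)$. Define

$$f^{\rm LF}(x)=f(x)-v_0\left|x-x_0+\tfrac12\alpha_{\max}v_0\right|.$$

Then $W=v_0$, and the printed hypothesis allows $n_0=1$. Here $\psi_0(\alpha)=v_0^2|\alpha-\alpha_{\max}/2|$, so $\tilde\psi_0$ is the constant $v_0^2\alpha_{\max}/2$. After division by $v_0^2$, the test (2.1) becomes

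$$\min\{\alpha,\alpha_{\max}-\alpha\}\le\tfrac L2\,\alpha(A-\alpha).$$

For $A<\alpha\le\alpha_{\max}$, the right side is negative and the left side is not. For $0<\alpha\le A$, the right side is at most $(1-\beta)\min\{\alpha,A-\alpha\}$, which is smaller than the left side. Every trial step fails, so the first line search never terminates. ∎
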